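# The Price of Neural Identification: Expressiveness, Size, and Witnesses

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural causal models (NCMs) show that an effect is not identifiable by exhibiting two networks that fit the data and disagree on the effect. Xia et al. (2021) proved this test sound and complete when the networks may be arbitrarily large. One might expect networks somewhat larger than the one that generated the data to be enough. We show that they are not. On the instrumental variable diagram, we construct an NCM of size $O(n^2)$, with a strictly positive distribution, whose identified set contains $[0.01,0.99]$. Yet every step-activation NCM of size below $2^{n/2}-1$ that fits the data agrees with it on all interventions. On a five-variable diagram, an exponential lower bound also holds for ReLU, logistic and tanh networks of any depth and with any noise. Both results are unconditional and concern exact fit. For approximate fit, we prove that polynomial size suffices if and only if $\mathsf{NEXP}\subseteq\mathsf{P/poly}$.

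## 1 Introduction

Universality guarantees that a large enough neural network can represent a given function. In practice, "large enough" is usually judged by whether the network fits the data. We examine this criterion in causal inference.

A structural causal model (SCM) induces observational ($L_1$), interventional ($L_2$) and counterfactual ($L_3$) distributions, and the lower layers almost never determine the higher ones [2]. Xia, Lee, Bengio and Bareinboim [1] showed that the same holds for NCMs, which are SCMs whose mechanisms are neural networks. Their Algorithm 1 minimizes and maximizes an effect over the NCMs that respect the causal diagram and fit the data. It declares the effect identifiable when the two values coincide. The approach has been extended to counterfactuals [3] and is used to bound effects that are not identifiable [4, 5].

Its correctness proof ranges over networks of all sizes, whereas any run fixes a size. Examples 6 and 7 of [1] show that two special model classes report identifiability falsely. For general networks, a basic question remains. *If a small NCM generated the data and the effect is not identifiable, does a small NCM witness this?* Universality gives no answer, since the witness has to be a model other than the truth.

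The closest work is by Tan, Blanchet and Syrgkanis [5], who prove approximation and consistency results as the networks grow. The role of width has been examined empirically [6], and a computational notion of identifiability has been proposed [7]. Known lower bounds concern the number of terms in closed-form instrumental bounds [8], the description length of higher-layer answers [9], and the time needed to decide causal satisfiability [10]. To our knowledge, none separates the size needed to fit the data from the size needed to fit them with a different effect. Our contributions are as follows.

1. [Sec. 2] We encode exponentially large constraint systems in small NCMs with positive distributions. Any model that fits the data and changes the effect must solve the system (Thm. 1).
2. [Sec. 3] We prove unconditional exponential lower bounds on the size needed for neural identification (Thms. 2–3, Corol. 1). They are optimal up to the constant in the exponent (Prop. 1).
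3. [Sec. 4] We show that polynomial size suffices under approximate fit exactly when $\mathsf{NEXP}\subseteq\mathsf{P/poly}$ (Thm. 4).

Several ingredients are borrowed. Our tests are instrumental inequalities [11, 12]. Hiding a coloring by permuting its colors comes from zero-knowledge proofs [13], as does giving a hard statement an easy alternative [14]. Counting distinct values to bound size follows the spirit of [15], and storing a bit sequence in one real weight appears in [16].

### 1.1 Preliminaries

Each endogenous variable ranges over all bit strings of some length, and $m$ denotes the total number of bits. As in [1, App. A.3], exogenous variables are mutually independent. We merge them so that an SCM on a diagram $\mathcal G$ has one noise $U_{\mathbf C}$ for each $C^2$-component $\mathbf C$, that is, each maximal bidirected clique. We write $P^*$ for the observational distribution of $M^*$, $Q=P(\mathbf y\mid do(\mathbf x))$ for the query, and TV for total variation distance. Two models are *$L_i$-consistent* if they agree on layer $i$.

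**Definition 1 (Step NCM).** A *step NCM* is an SCM in which each $U_{\mathbf C}$ is $\mathrm{Unif}(0,1)$ and each mechanism is an acyclic network of units $\mathbb 1\{\sum_i w_ix_i+\theta\ge0\}$ with real parameters. A unit may read parent bits, the mechanism's noises, and earlier units. Each output bit has its own unit. The *size* is the total number of weights and biases. ∎

These are the networks of the expressiveness proofs in [1], with skip connections and binary-coded outputs.

**Definition 2 (Identified Sets).** Let $\mathcal I(M^*)$ be the set of values $Q(M)$ over SCMs $M$ on $\mathcal G$ with $P^M=P^*$. Let $\mathcal I_{s,\varepsilon}(M^*)$ be the set of values $Q(\widehat M)$ over step NCMs $\widehat M$ on $\mathcal G$ of size at most $s$ with $\mathrm{TV}(P^{\widehat M},P^*)\le\varepsilon$. ∎

With perfect optimization at size $s$, Algorithm 1 of [1] reports identifiability exactly when $\mathcal I_{s,0}$ is a single point. We use two diagrams.

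- $\mathcal G_{IV}$ has edges $Z\to X\to Y$ and $X\leftrightarrow Y$.
- $\mathcal G_5$ has $Z\to X$ and an arrow from $X$ to each of three outcomes $A,B,Y$. Every pair among $X,A,B,Y$ is confounded except $A,B$.

## 2 Neural Causal Models of Bounded Size

We begin with two upper bounds, which restate known constructions [17, 18, 19] in terms of size. All proofs are in Appendix A.

**Proposition 1 (Sufficient Size).**

(a) For a fixed diagram, every value in $\mathcal I(M^*)$ is attained by an $L_1$-consistent step NCM of size $2^{O(m)}$. This NCM reads each noise only through a partition of $[0,1]$ into at most $2^m+2$ intervals.

(b) On the bow diagram ($X\to Y$, $X\leftrightarrow Y$), let $M^*$ be a step NCM of size $s$. Then both endpoints of the identified set of $P(y\mid do(x))$ are attained at size $O(s)$. ∎

Thus, on the bow, the size that fits the data also finds the sharp bounds, up to a constant factor. Adding an instrument destroys this property.

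### 2.1 A Family of Hidden Constraints

**Definition 3 (Constraint System).** A *system* of arity $r$ has $2^\ell$ bits and $2^\ell$ constraints $C_\rho$, both indexed by $\{0,1\}^\ell$. Each constraint is a Boolean condition on at most $r$ distinct bits.

- Each bit has a *side*: $A$, $B$ or $Y$.
- Some side-$Y$ bits are *pinned*, either to $1/2$ or to one fixed $t\in(0,1)$. Each pinned bit occurs in some constraint.
- One unpinned bit $b$ is the *switch*.

A *solution* is a random assignment in which all constraints hold almost surely, each pinned bit equals 1 with its pinned probability, and the $A$-bits are independent of the $B$-bits. It is *switched* if $b=1$ almost surely and all $A$-bits and $B$-bits are constant.

We require the following *default* assignment to be a solution: unpinned bits are 0, bits pinned to $1/2$ share one fair coin, and bits pinned to $t$ share an independent coin of bias $t$.

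The system has *complexity* $\sigma\ge\ell$ if Boolean circuits of size $\sigma$ map $\rho$ to the truth table and bits of $C_\rho$, and map each bit to its side and pin. Its diagram is $\mathcal G_{IV}$ if all sides are $Y$, and $\mathcal G_5$ otherwise. ∎

Each bit $w$ will receive two treatment levels $v_w,v'_w$. In any SCM, define the *decoded bit* $\widehat w$ to be 1 if the outcome named by the side of $w$ has the same first two bits under $do(v_w)$ and $do(v'_w)$, and 0 otherwise. The decoded assignment is a function of the noise.

**Theorem 1 (Encoding).** Fix integers $r$ and $k\ge4$. There is a constant $K$ such that every system of arity $r$ has a step NCM $M^*$ on its diagram, and a query $Q=P(y^*\mid do(x^*))$, with the following properties.

(a) $M^*$ has size $O(\sigma+\ell^2)$, $P^*>0$, and $Q(M^*)=1-1/k$. The variables $Z,X$ have $\ell+O(1)$ bits and each outcome has three. All parameters are $O(\ell)$-bit integers independent of $t$, except for one bias equal to $t$ if some bit is pinned to $t$.

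(b) If a switched solution exists, then $\mathcal I(M^*)$ contains a value at most $4/k$.

(c) Let $\widehat M$ be any SCM on the diagram with $\mathrm{TV}(P^{\widehat M},P^*)\le\varepsilon$. The expected fraction of constraints violated by its decoded assignment is at most $K\varepsilon$, and
$$-k\,P(\widehat b=1)-K\varepsilon\;\le\;Q(\widehat M)-Q(M^*)\;\le\;K\varepsilon. \tag{1}$$

(d) If $\varepsilon=0$, the decoded assignment is a solution. If also $\widehat b=0$ almost surely and the diagram is $\mathcal G_{IV}$, then $\widehat M$ is $L_2$-consistent with $M^*$. ∎

In words, the default solution is enough to generate the data, but a model can change the effect only by turning the switch on.

## 3 The Neural Identification Problem at Bounded Size

Fix $\delta\in(0,1/2)$. Constants in this section may depend on $\delta$.

**Theorem 2 (Collapse below Exponential Size).** For every $n$ there are an explicit step NCM $M_n$ on $\mathcal G_{IV}$ and a query such that:

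(a) $M_n$ has size $O(n^2)$, $O(n)$-bit variables, $O(n)$-bit integer parameters, and a strictly positive distribution;

(b) $\mathcal I(M_n)\supseteq[\delta,1-\delta]$;

(c) every step NCM on $\mathcal G_{IV}$ of size less than $2^{n/2}-1$ that is $L_1$-consistent with $M_n$ is also $L_2$-consistent with it. ∎

Over this range of sizes, Layer 2 collapses to Layer 1 relative to $M_n$. Suppose nature uses a model with the same distribution and $Q=\delta$. With infinite data and perfect optimization, Algorithm 1 fits the distribution exactly, reports identifiability, and returns at least $1-\delta$. It does so at every size from $O(n^2)$ to nearly $2^{n/2}$, so enlarging the network within this range gives no warning.

The proof uses step activations and scalar noise. With a second confounder, neither restriction is needed.

**Theorem 3 (Architecture-Free Lower Bound).** For every $n$ there are a query and step NCMs $M_{n,t}$ on $\mathcal G_5$, for $t\in(0,1)$, that differ only in one bias $t$. They have size $O(n^2)$, $O(n)$-bit variables and positive distributions. Also, $Q(M_{n,t})\ge1-\delta$, while $\mathcal I(M_{n,t})$ contains a value at most $\delta$.

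Let $\mathcal F$ be any set of functions from values of $X$ to values of $A$. For all $t$ outside a set of Lebesgue measure at most $|\mathcal F|\,2^{-2^n}$, the following holds. Every SCM on $\mathcal G_5$ that is $L_1$-consistent with $M_{n,t}$, and has $f_A(\cdot,u)\in\mathcal F$ for all $u$, agrees with $M_{n,t}$ on $Q$. ∎

**Corollary 1 (Standard Architectures).** Consider NCMs on $\mathcal G_5$ built from any mixture of step, linear, ReLU, logistic and tanh units, with thresholded outputs. Allow any depth, real weights, and noise of any law and dimension. There is $c>0$ such that, for almost every $t$ and all large $n$, every such NCM of size at most $2^{cn}$ that is $L_1$-consistent with $M_{n,t}$ agrees with it on $Q$. ∎

By Prop. 1(a), size $2^{O(n)}$ recovers the whole identified set in both theorems.

## 4 The Approximate Identification Problem

Training fits the data only approximately, and [1] compares the max-min gap with a threshold $\tau$. We now determine when this test can work at polynomial size. Recall that $\mathsf{NEXP}$ is nondeterministic exponential time and $\mathsf{P/poly}$ is the class of languages with polynomial-size circuits.

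**Theorem 4 (Size–Complexity Equivalence).** The following are equivalent.

(i) $\mathsf{NEXP}\subseteq\mathsf{P/poly}$.

(ii) Every diagram has a polynomial $p$ with this property. For every step NCM $M^*$ of size $s$, every query and every $\varepsilon\in(0,1/2)$, each point of $\mathcal I(M^*)$ is within $\varepsilon$ of a point of $\mathcal I_{p(s+\log(1/\varepsilon)),\,\varepsilon}(M^*)$.

(iii) For some $\tau\in(0,1/2)$ and every $\varepsilon>0$, there is a polynomial $p$ with this property. Whenever a step NCM $M^*$ on $\mathcal G_{IV}$ has size $s$, $P^*>0$ and $\mathcal I(M^*)\supseteq[\tau,1-\tau]$, the set $\mathcal I_{p(s),\varepsilon}(M^*)$ contains two points at distance at least $\tau$. ∎

Statement (i) is widely believed false. If it is false, then for every threshold $\tau$ there is a constant fitting tolerance at which no polynomial size detects all identified sets containing $[\tau,1-\tau]$. Conversely, proving this failure unconditionally would separate $\mathsf{NEXP}$ from $\mathsf{P/poly}$.

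The implication from (iii) to (i) needs only that the outcome mechanism, with its noise fixed, has a Boolean circuit of polynomial size. It therefore applies to any architecture evaluated in polynomial time at finite precision.

## 5 Conclusions

The networks needed to refute identifiability can be exponentially large even when a network of quadratic size generates the data. A size limit therefore acts as a causal assumption, and a perfect fit does not validate it.

Our constructions are worst-case and use many-valued instruments and treatments. Symbolic identification is unaffected, but bounds obtained by optimizing over networks of fixed size can be far too narrow. We leave open which diagrams behave like the bow and which like the instrument.

## A Proofs

We use two simulations throughout. First, a Boolean gate of fan-in two has size $O(1)$ as a step network.

Second, one uniform noise supplies many independent digits. If $R$ is uniform, the units $\mathbb 1\{jR-i\ge0\}$, $1\le i<j$, sum to a uniform base-$j$ digit. Subtracting this digit from $jR$ leaves an independent uniform remainder. Iterating gives $\beta$ digits in bounded bases, with size $O(\beta^2)$ and $O(\beta)$-bit integer parameters. Comparing the last remainder with a bias $t$ gives a coin of bias $t$.

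### A.1 Proof of Proposition 1

(a) The vector $(P(\mathbf V),Q)\in\mathbb R^{2^m+1}$ is the mean of its conditional value given any one noise. By Carathéodory's theorem, that noise can be replaced by one with at most $2^m+2$ values without changing the vector. Do this for each noise in turn.

Realize each discrete noise by intervals of $[0,1]$, and compute the index of the interval with step units. Every output bit is now a Boolean function of $O(m)$ bits, so it has a circuit of size $2^{O(m)}$.

(b) Every consistent model has $P^*(x,y)\le Q\le P^*(x,y)+1-P^*(x)$. Let the mechanism of $Y$ recompute $f_X(U)$ and keep its old output when $X=f_X(U)$. Otherwise, let it output $y$ for the upper bound, or another value for the lower bound. This preserves $P^*$ and has size $O(s)$. ∎

### A.2 Proof of Theorem 1

The following lemma is a weak form of a theorem of Müller [20]. We include a proof.

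**Lemma 1 (Gadgets).** Let $R\subseteq\{0,1,2,3\}^p$ be invariant under permutations of the four colors. There is a graph with terminals $u_1,\dots,u_p$ such that a coloring of the terminals extends to a proper 4-coloring if and only if it lies in $R$.

*Proof.* Add a 4-clique. By invariance, we may assume that it is colored $0,1,2,3$ in order. Edges to the clique then restrict a vertex to any chosen list of colors.

To forbid the colors $(a,a')$ on a pair $(u,v)$, choose distinct $c,c'\notin\{a,a'\}$. Join $u$ to $v$ through a path of three new vertices with lists $\{a,c\},\{c,c'\},\{c',a'\}$. The path is colorable except when $u$ has color $a$ and $v$ has color $a'$.

To forbid a tuple $(a_1,\dots,a_p)$, add vertices $s_1,\dots,s_p$ with colors in $\{0,1,2\}$, where $s_1\ne2$ and $s_p\ne0$. Forbid $(0,2)$ on each $(s_i,s_{i+1})$, and forbid $(1,a_i)$ on each $(s_i,u_i)$. Some $s_i$ must equal 1, which forces $u_i\ne a_i$. Conversely, if $u_i\ne a_i$, use the colors $0,\dots,0,1,2,\dots,2$ with the 1 in position $i$. Forbid every tuple outside $R$ in this way. ∎

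**Treatment levels.** Add side-$Y$ bits $e_1,\dots,e_k$ and one more constraint, the *guard*:
$$b=0\ \Longrightarrow\ e_1+\dots+e_k\le2.$$
The set $\mathcal X$ of treatment levels contains:

- two terminals $v_w,v'_w$ for every bit $w$, including the $e_j$;
- the internal vertices of one gadget per constraint, including the guard, where bit $w$ is read as 1 when $v_w,v'_w$ have equal colors;
- *flags* $f_1,\dots,f_k$, the query level $x^*$, and two *dummies*.

Name the levels $(\rho,i)$, where $i$ is a bit string of constant length. The terminals of an original bit $w$ have first coordinate $w$. The internal vertices for $C_\rho$ have first coordinate $\rho$. The $O(1)$ other levels have first coordinate $0^\ell$, and unused names are isolated vertices.

A *vertex* is any level other than a flag, a dummy or $x^*$. A terminal has the side of its bit, and all other levels have side $Y$. Write $O_x$ for the potential outcome under $do(x)$ of the variable on the side of $x$. Its first two bits are its *color* and its third is its *mask*. Put $y^*=\bot=(0,0)$, so that $Q=P(O_{x^*}=\bot)$.

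**Two laws for the potential outcomes.** We define a law $\mu_0$ of $(O_x)_{x\in\mathcal X}$ and, if a switched solution exists, a law $\mu_1$. Each uses five independent ingredients.

1. Draw the original bits from the default for $\mu_0$, and from the switched solution for $\mu_1$.
2. Let $\nu$ give mass $1-1/k$ to $\bot$ and $1/(7k)$ to each other symbol.
   - For $\mu_0$, let $e$ indicate a uniform two-element subset of $\{1,\dots,k\}$, and draw $O_{x^*}\sim\nu$ independently.
   - For $\mu_1$, with probability $4/k$ draw independent fair bits $e_j$ and an independent $O_{x^*}\sim\nu$. Otherwise set $e=0$ and draw $O_{x^*}$ uniformly from the symbols other than $\bot$.
3. Draw independent uniform color permutations $\pi_A,\pi_B,\pi_Y$.
4. Draw independent uniform affine maps $\varphi_A,\varphi_B,\varphi_Y:\mathcal X\to\mathbb F_2$. Let $\varphi(x)$ be the value at $x$ of the map for its side. These values are uniform and three-wise independent.
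5. Give the dummies independent uniform outcomes.

In both laws, $P(e_j=1)=2/k$. Color $v_w$ with $\pi(0)$ and $v'_w$ with $\pi(1-w)$, using the permutation for the side of $w$. Give isolated vertices color $\pi_Y(0)$. In each gadget, apply $\pi_Y^{-1}$ to the terminal colors, take the lexicographically first proper extension, and apply $\pi_Y$.

For a vertex, set $O_x=(\mathrm{color}(x),\varphi(x))$. For a flag, set $O_{f_j}=\bot$ if $e_j=0$. If $e_j=1$, set $O_{f_j}=(\mathrm{color}(v_{e_j}),\varphi(f_j))$, replacing $(0,0)$ by $(0,1)$.

The *linked pairs* are the gadget edges, the pairs $(v_w,v'_w)$ for pinned $w$, and the pairs $(f_j,v_{e_j})$ and $(f_j,v'_{e_j})$.

**Lemma 2 (Hiding).** The outcomes of each linked pair, and of each single level other than $x^*$, have the same law under $\mu_0$ and $\mu_1$.

*Proof.* Composing all three permutations on the left with a fixed permutation preserves their law and permutes all colors. Hence, given ingredients 1 and 2, the law of the coloring is permutation invariant.

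Each vertex therefore has a uniform color, and the law of two vertex colors depends only on the probability that they agree. This probability is 0 on an edge and is prescribed on a pinned pair. The law of a flag, alone or with a linked terminal, depends only on $P(e_j=1)$. The values of $\varphi$ involved are independent fair bits, and dummies are uniform. ∎

**Tests.** A *literal* $(x,y)$ is the event $O_x=y$. A *test* is an ordered list of literals of one of three kinds:

- a *single test* consists of one literal other than $(x^*,\bot)$;
- a *pair test* consists of $(u,y),(v,y')$, for a linked pair $(u,v)$ and any $y,y'$;
- a *query test* consists of $(f_j,\bot),(x^*,\bot)$.

For a test $T$, let $E_1$ be the event that its first literal holds. Let $E_2$ be the event that the first fails and the second holds; for single tests it is empty. Let $E_0$ be the event that all its literals fail. Put $\eta=1/(128k^3)$.

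**Lemma 3 (Slack).** For every test $T$:

(a) $\mu_1(E_a)\ge\mu_0(E_a)$ for $a=1,2$;

(b) $\mu_i(E_0,\,O_x=y)\ge\eta$ for $i=0,1$ and every literal $(x,y)\notin T$.

*Proof.* (a) Lemma 2 gives equality for tests not involving $x^*$. For $y\ne\bot$, we have $\mu_1(O_{x^*}=y)\ge1/(7k)=\mu_0(O_{x^*}=y)$. For a query test, both laws give $E_1$ probability $1-2/k$ and $E_2$ probability $(2/k)(1-1/k)$.

(b) At most three levels are involved, and at most two are flags. To obtain $O_x=y$, prescribe the color and mask if $x$ is a vertex or dummy, and the value if $x=x^*$. If $x=f_j$, prescribe $e_j$ and, when $y\ne\bot$, the color of $v_{e_j}$ and the mask $\varphi(f_j)$.

A literal of $T$ at level $x$ now fails. Make each other literal of $T$ fail by prescribing its mask (for a vertex or dummy), its bit $e_j$ (for a flag), or its value (for $x^*$).

We have prescribed at most two $e_j$ and the value of $O_{x^*}$. Since $k\ge4$, this has probability at least $2/(7k^3)$ under either law. We have also prescribed at most one color and three masks, which has conditional probability at least $1/32$. The product exceeds $\eta$. ∎

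**The model and part (a).** Let *block* $\rho$ contain:

- the pair tests for the gadget of $C_\rho$ and for the pinned bits of $C_\rho$;
- the pair tests for the guard and the flags, and all query tests;
- all single tests at levels occurring above or having first coordinate $\rho$.

Blocks have bounded size. Let $Z=(\rho,i)$ be uniform, where the constant-length string $i$ enumerates block $\rho$, with repetitions if needed.

The noises of $M^*$ draw $(O_x)\sim\mu_0$. Given the test $T$ named by $Z$, let $d$ be the first dummy not occurring in $T$. On $E_a$, for $a=1,2$, set $X$ to the level of the $a$-th literal. On $E_0$, choose $X$ uniformly from $\mathcal X$ with probability $\eta$, and set $X=d$ otherwise.

The outcome on the side of $X$, denoted $O$, equals $O_X$. On $\mathcal G_5$, the other two outcomes are uniform symbols, independent of each other and of everything else.

This respects $\mathcal G_5$. The noise shared by $X,B,Y$ supplies $\pi_B$, $\varphi_B$ and the uniform symbol of $B$. The noise shared by $X,A,Y$ supplies the rest. Since the $A$-bits and $B$-bits are constant, $A$ and $B$ each need only their own noise.

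For $x\ne d$, we obtain
$$P^*(X=x,O=y\mid z)=\begin{cases}\mu_0(E_a)&\text{if }(x,y)\text{ is the }a\text{-th literal of }T,\\ \eta\,\mu_0(E_0,O_x=y)/|\mathcal X|&\text{if }(x,y)\notin T.\end{cases}\tag{2}$$
The remaining mass is split equally among the eight pairs $(d,y)$, because the choice of $X$ ignores $O_d$.

By Lemma 3(b), the second line of (2) and the remaining mass are positive. Applying Lemma 3(b) to a test that omits the first literal of $T$ gives $\mu_0(E_1)>0$. If $T$ has two literals, applying it to the single test of the first gives $\mu_0(E_2)>0$. Thus $P^*>0$. Also, $Q(M^*)=\nu(\bot)=1-1/k$.

The model uses $O(\ell)$ digits in bounded bases and at most one coin of bias $t$. Computing $T$ from $z$, or $O_x$ from $x$, takes $O(1)$ calls to the circuits of the system and $O(\ell)$ further gates. Each mechanism does this $O(1)$ times. This proves (a).

**Part (b).** Draw $(O_x)\sim\mu_1$, and keep the rules for $Z$ and the outcomes. Choose $X$ as follows.

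- On $E_a$, for $a=1,2$, choose the level of the $a$-th literal with probability $\mu_0(E_a)/\mu_1(E_a)$.
- On $E_0$, draw a uniform level $x$. If $x\ne d$ and $O_x=y$, choose $x$ with probability $\eta\,\mu_0(E_0,O_x=y)/\mu_1(E_0,O_x=y)$.
- In all remaining cases, choose $d$.

These ratios are at most 1 by Lemma 3. The new model satisfies (2), and its choice of $X$ ignores $O_d$. Hence it induces $P^*$. It respects the diagram for the same reason as $M^*$, and its query value is $(4/k)(1-1/k)$.

**Part (c).** Let $\widehat\mu$ be the law of $(O_x)$ in $\widehat M$. Let $\Delta_z$ be the TV distance between the laws of $(X,O)$ under $do(z)$ in $\widehat M$ and $M^*$.

Since $Z$ is unconfounded, replacing its law in $\widehat M$ by the uniform law moves $P^{\widehat M}$ by at most $\varepsilon$. Hence the average of $\Delta_z$ is at most $2\varepsilon$. The block maxima $\Delta_\rho=\max_i\Delta_{(\rho,i)}$ therefore have average $O(\varepsilon)$. Here and below, constants depend only on $r$ and $k$.

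In any model, $(X,O)=(x,y)$ implies $O_x=y$. In $M^*$, the pair $(X,O)$ is a literal of $T$ exactly when $E_0$ fails. So every test in block $\rho$ satisfies
$$\widehat\mu(E_0)\le\mu_0(E_0)+\Delta_\rho.\tag{3}$$

For single tests, (3) reads $\widehat\mu(O_x=y)\ge\mu_0(O_x=y)-\Delta_\rho$. At $x^*$, summing over $y\ne\bot$ gives $Q(\widehat M)\le Q(M^*)+7\Delta_\rho$. At every other level of the block, all eight symbols are tested, so the two marginal laws are within $O(\Delta_\rho)$.

For a pair test, any law $\mu$ satisfies
$$\mu(O_u=y,O_v=y')=\mu(E_0)+\mu(O_u=y)+\mu(O_v=y')-1.$$
By (3), each of the 64 cells under $\widehat\mu$ is at most its value under $\mu_0$ plus $O(\Delta_\rho)$. Both tables sum to one, so the pair laws are within $O(\Delta_\rho)$.

Consequently, outside an event of probability $O(\Delta_\rho)$:

- the gadgets of $C_\rho$ and of the guard are properly colored;
- every flag with $O_{f_j}\ne\bot$ has the color of both terminals of $e_j$, so that $\widehat e_j=1$.

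In this case $C_\rho$ holds, and the number $F$ of flags with outcome other than $\bot$ is at most 2 unless $\widehat b=1$.

For a query test, (3) and the marginal law of $f_j$ give
$$\widehat\mu(O_{f_j}\ne\bot,\ O_{x^*}=\bot)\ge(2/k)\,Q(M^*)-O(\Delta_\rho).$$
Summing over $j$ yields
$$2Q(M^*)-O(\Delta_\rho)\le\mathbb E\big[F\,\mathbb 1\{O_{x^*}=\bot\}\big]\le2Q(\widehat M)+kP(\widehat b=1)+O(\Delta_\rho).$$
Averaging these bounds over $\rho$ proves (c).

**Part (d).** If $\varepsilon=0$, every $\Delta_\rho$ vanishes. All constraints then hold almost surely, and the pair laws give the pinned probabilities. The decoded $A$-bits and $B$-bits depend on different noises, so they are independent. Thus the decoded assignment is a solution.

If $\widehat b=0$ almost surely, (1) gives $Q(\widehat M)=Q(M^*)$. The seven single tests at $x^*$ are then equalities, so every $O_x$ has the same law in both models. On $\mathcal G_{IV}$, the laws $P(z)$, $P(x,y\mid z)$ and $P(y\mid do(x))$ determine all of $L_2$. ∎

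### A.3 Proof of Theorem 2

Let $N=2^n$. The *halving system* has side-$Y$ bits $g_0=b,g_1,\dots,g_N$, together with bits $c_i,c'_i$ pinned to $1/2$. Its constraints are
$$c'_i=c_i\oplus g_{i-1},\qquad g_i=g_{i-1}\wedge\neg c_i\qquad(1\le i\le N).$$
After padding with unused bits and trivial constraints, $\ell=n+O(1)$ and $\sigma=O(n)$. The default is a solution. Taking $b=1$ and independent fair $c_i$ gives a switched solution.

In any solution,
$$0=P(c'_i=1)-P(c_i=1)=P(g_{i-1}=1,c_i=0)-P(g_{i-1}=1,c_i=1).$$
Let $H_i=\{g_{i-1}=1,c_i=1\}$ and $q=P(b=1)$. The events $H_1,\dots,H_N,\{g_N=1\}$ partition $\{b=1\}$ up to null sets, and induction gives
$$P(H_i)=P(g_i=1)=q\,2^{-i}.\tag{4}$$

Apply Thm. 1 with $k=\lceil4/\delta\rceil$ to obtain $M_n$. This gives (a). On $\mathcal G_{IV}$ the identified set is convex, since the confounder can select between two consistent models. It contains $1-1/k$ and a value at most $4/k$, which gives (b).

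For (c), let $\widehat M$ be an $L_1$-consistent step NCM of size $s$. Its mechanism for $Y$ reads one scalar noise $u$. For every unit whose weight $a$ on $u$ is nonzero, divide its bias and its other weights by $-a$. This produces at most $s$ numbers $\lambda_1,\lambda_2,\dots$.

All inputs other than $u$ are binary, so such a unit's preactivation can vanish only when $u$ is a subset sum of the $\lambda_i$. By induction through the network, every potential outcome $Y_x$ is constant on each open interval containing no subset sum.

Up to finitely many points, any event determined by $(Y_x)_x$ is therefore a union of intervals whose endpoints are subset sums or 1. After merging adjacent intervals, each endpoint occurs once. The probability of the event thus has the form
$$n_0+\sum_i n_i\lambda_i,\qquad n_0\in\{0,1\},\quad n_i\in\mathbb Z,\quad|n_i|\le2^s.$$
There are at most $2(2^{s+1}+1)^s\le2^{(s+1)^2}$ such values.

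By Thm. 1(d), the decoded assignment satisfies (4). If $q>0$, the unions of the $H_i$ have $2^N$ distinct probabilities, so $(s+1)^2\ge2^n$. Hence $s<2^{n/2}-1$ forces $q=0$, and Thm. 1(d) gives $L_2$-consistency. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Extend the halving system by $A$-bits $a_0,\dots,a_N$, $B$-bits $a'_0,\dots,a'_N$, and a bit $h$ pinned to $t$. Add the constraints
$$a_0=b,\qquad a_i=a'_i\quad(0\le i\le N),\qquad g_{i-1}\wedge c_i\Rightarrow(h=a_i)\quad(1\le i\le N).$$
The default remains a solution, and $\ell,\sigma=O(n)$.

For a switched solution, extend that of the halving system. Set $a_0=a'_0=1$, and let $a_i=a'_i$ be the $i$-th binary digit of $t$. Put $h=a_i$ on $H_i$. On $\{g_N=1\}$, let $h$ be a coin of bias $2^Nt-\lfloor2^Nt\rfloor$. Then $P(h=1)=t$. Thm. 1 with $k=\lceil4/\delta\rceil$ gives $M_{n,t}$ and the claims in the first paragraph of the theorem.

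Now let $\widehat M$ be $L_1$-consistent with $M_{n,t}$ and have a different query value. Its decoded assignment is a solution. The bits $a_i$ and $a'_i$ are independent and almost surely equal, so they are almost surely constant. In particular $b$ is constant, and (1) forces $b=1$. By (4),
$$t=P(h=1)\in\sum_{i=1}^Na_i2^{-i}+[0,2^{-N}].$$
For almost every $u$, the constants $a_i$ are decoded from the function $f_A(\cdot,u)$, by a rule that does not depend on $t$. If this function lies in $\mathcal F$, then $t$ lies in one of at most $|\mathcal F|$ fixed intervals of length $2^{-N}$. ∎

**Fact 1 ([21, Thm. 8.14]).** Suppose a binary function of an input and $d$ real parameters is computed with at most $T$ arithmetic operations, comparisons and exponentials. Then the class obtained by varying the parameters has VC dimension polynomial in $d$ and $T$. ∎

*Proof of Corollary 1.* Fixed noise can be absorbed into the biases. There are at most $2^{\mathrm{poly}(s,n)}$ choices of wiring and activations for a network of size at most $s$ on the bits of $X$. For each choice, Fact 1 and Sauer's lemma bound the number of computed functions by $(|\mathcal X|+1)^{\mathrm{poly}(s)}$.

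Hence the set $\mathcal F$ of all such functions has $\log_2|\mathcal F|\le(s+n)^C$ for a constant $C$. With $s=2^{n/(2C)}$, the exceptional set in Thm. 3 has measure at most $2^{-2^{n-1}}$ for large $n$. The Borel–Cantelli lemma completes the proof. ∎

### A.5 Proof of Theorem 4

We use three published results. Here $\mathsf{MA}$ is the class of languages with polynomial-length certificates that can be checked in randomized polynomial time.

**Fact 2 ([22]).** A threshold unit on $p$ Boolean inputs is equivalent to one with integer parameters of $O(p\log p)$ bits. Hence a step network on Boolean inputs has a Boolean circuit of polynomial size. ∎

**Fact 3 (PCP theorem for NEXP [23, Ch. 11]).** Every language in $\mathsf{NEXP}$ has a randomized polynomial-time verifier that reads $O(1)$ nonadaptively chosen bits of an exponentially long proof. Members have a proof that is always accepted. For nonmembers, every proof is accepted with probability at most $1/2$. ∎

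**Fact 4 (Easy Witnesses [24, 25]).** $\mathsf{NEXP}\subseteq\mathsf{P/poly}$ if and only if $\mathsf{NEXP}=\mathsf{MA}$. If these hold, then for every exponential-time verifier, each instance with an accepted certificate has one that is the truth table of a polynomial-size circuit. ∎

**(i) implies (ii).** Fix a diagram with $\kappa$ noises, a step NCM $M^*$ of size $s$, and $q\in\mathcal I(M^*)$. Note that $m\le s$. We may assume that $\varepsilon$ is a power of $1/2$. Let $M_q$ be the model attaining $q$ in Prop. 1(a). In both models, round each noise down to $\beta$ binary digits.

In $M^*$, fix a unit and the binary values of its inputs other than noise. There are at most $s2^s$ such choices. The preactivation has the form $\langle a,u\rangle+\theta$. Rounding can change the unit only if $a\ne0$ and
$$|\langle a,u\rangle+\theta|\le\kappa\|a\|_\infty2^{-\beta},$$
which has probability at most $2\kappa2^{-\beta}$. In $M_q$, rounding moves some noise to a different interval with probability at most $\kappa(2^m+2)2^{-\beta}$.

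Thus, for some $\beta=O(s+\log(1/\varepsilon))$, rounding changes each model's distribution and query value by at most $\varepsilon/4$. By Fact 2, the rounded $M^*$ is sampled by a Boolean circuit $D$ of polynomial size.

Choose a multiple $\tilde q$ of $\varepsilon/4$ within $\varepsilon/4$ of $q$. Consider a verifier whose instance consists of $D$, the variable lengths, the query, $\tilde q$, $\varepsilon$ and $1^\beta$. A certificate gives one truth table on $m+\kappa\beta$ inputs for each output bit. Inputs forbidden by the diagram are set to zero when a table is read. Every certificate therefore defines a model on the diagram, with $\beta$ fair bits per noise.

The verifier accepts if this model is within TV distance $\varepsilon/2$ of the law sampled by $D$, and its query value is within $\varepsilon/2$ of $\tilde q$. Enumerating the noises takes exponential time, and the rounded $M_q$ is accepted.

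By Fact 4, some accepted certificate has a circuit of size polynomial in $s+\log(1/\varepsilon)$. Use one copy per output bit, with the forbidden inputs set to zero, and extract the digits from the uniform noises. The resulting step NCM has polynomial size. Its distribution and query value are within $3\varepsilon/4$ of $P^*$ and $q$.

**(ii) implies (iii).** Take $\tau=1/4$. Apply (ii) with accuracy $\min(\varepsilon,1/8)$ to the values $1/4$ and $3/4$.

**(iii) implies (i).** Let $\Lambda\in\mathsf{NEXP}$, with the verifier of Fact 3. For an input $\xi$, form a system whose bits are $b$ and the positions of the proof, all unpinned and on side $Y$. Constraint $C_\rho$ says that, if $b=1$, the verifier accepts on random string $\rho$. The system has constant arity and polynomial complexity, and the default is a solution.

Apply Thm. 1 with $k=\lceil4/\tau\rceil$, and put $\varepsilon=\tau/(8kK)$. This constant does not depend on $\xi$.

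Suppose $\xi\in\Lambda$. A valid proof with $b=1$ is a switched solution. By convexity, as in A.3, $\mathcal I(M^*)\supseteq[\tau,1-\tau]$. Statement (iii) supplies two step NCMs of size polynomial in $|\xi|$ that fit within $\varepsilon$ and whose query values differ by at least $\tau$.

By the upper bound in (1), the smaller value is at most $Q(M^*)+K\varepsilon-\tau$. For that model, the lower bound in (1) gives
$$P(\widehat b=1)\ge\frac{\tau-2K\varepsilon}{k}\ge\frac{\tau}{2k}.$$
Conditional on $\widehat b=1$, the expected fraction of violated constraints is therefore at most $2kK\varepsilon/\tau=1/4$.

Fix a noise value at which $\widehat b=1$ and at most a quarter of the constraints fail. The decoded proof is accepted with probability at least $3/4$. Each of its bits is computed by two evaluations of the outcome network, so by Fact 2 it has a circuit of polynomial size.

If $\xi\notin\Lambda$, no proof is accepted with probability above $1/2$. A randomized checker can thus take the circuit as its certificate and separate the two cases by repeatedly running the verifier. Hence $\Lambda\in\mathsf{MA}$. It follows that $\mathsf{NEXP}=\mathsf{MA}$, and Fact 4 gives (i). ∎
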